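# The Price of Consistency in Content Staleness for Load-Balanced Replicated Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated storage systems often give up consistency in order to serve fresher data. We determine, up to constant factors, how much freshness consistency costs in the following model. A source writes updates one at a time to $n$ reliable nodes over links with shifted exponential delay. Clients have no clocks or memory, and they read instantaneously by probing nodes without modifying them. Consistency must hold regardless of timing. The share of reads that probe the momentarily busiest node must average at most $r/n$ over time, where $2\le r\le n$. Over all protocols in this model, the minimum average age of information is $\Theta(1)$ with no consistency guarantee, $\Theta(1+(\log n)/r)$ with the guarantee of a strict quorum, and $\Theta(1+\sqrt n/r)$ with linearizability. We also find the tight tradeoff when a fraction $a\le 1/8$ of the reads may be refused. The optimal linearizable protocol uses a multiscale quorum construction that moves all clients to a new update at one instant. For fixed $r$ and no refusals, the $\sqrt n$ law holds within a factor $O(\log^2 n)$ for every delay distribution with finite variance and a positive minimum.

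## I. Introduction

A data item is replicated on many nodes so that its read traffic can be spread over them. Since the replicas receive each update at different times, the designer has to decide what a read may return. Dynamo-style databases [1] offer a choice. With a *partial quorum*, a read may miss a committed write. With a *strict quorum*, a read returns the last committed write or a newer one, a guarantee known as *regular* consistency [2]. Many applications also require that once some client has seen an update, no later read returns an older one. This is *atomic* consistency, or linearizability [2], [3].

The cost of these guarantees is usually measured by operation latency [4], or weighed against the chance of a stale read [5]. For real-time content, the relevant cost is the age of information [6], the time since the returned update was generated. Zhong, Yates and Soljanin [7] brought this metric to quorum systems. They computed the average age when each write waits for $w$ of $n$ nodes and each read instantaneously samples $r$ random nodes, and they observed that the best $w$ gives a partial quorum. A similar analysis of leader-based replication appears in [8].

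These results describe particular protocols. They leave open how much of the extra staleness is forced by consistency itself, and they do not treat linearizability. We therefore ask: *for a given read load, what is the smallest average age that any protocol can achieve at each consistency level?*

We keep the delay model and the instantaneous reads of [7], but allow multi-phase writes, arbitrary metadata and adaptive reads. As with strict quorums, a guarantee must hold for all delays and may not rely on clocks. When every read is served and the time-averaged load on the busiest node is at most that of a random read quorum of size $r\ge2$, the answer is as follows.

| Consistency | Minimum average age |
|---|---|
| weak | $\Theta(1)$ |
| regular | $\Theta(1+(\log n)/r)$ |
| atomic | $\Theta(1+\sqrt n/r)$ |

Thus, if read capacity is to grow in proportion to $n$, the step from partial to strict quorums costs a logarithm, while the step to linearizability costs a power of $n$. Theorem 1 also determines how much of this cost can be avoided by refusing some reads.

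## II. System Model and Metric

### A. Staleness, Load and Consistency

**Writes.** The source generates update $j$ at time $S_j$, which starts write $j$. It must declare this write *committed* before it starts write $j+1$. At any time it may send an arbitrary message to any node, or cancel a message. Each node has at most one message outstanding. Message delays are i.i.d. with CDF
$$F(x)=1-e^{-\lambda(x-c)},\qquad x\ge c>0,$$
and deliveries are acknowledged instantly. The source may use timers, randomization and all past acknowledgements, and it takes finitely many actions in finite time.

The state of a node is the sequence of messages it has received. Initially every node holds update $0$, with $S_0=-c$. Nodes do not fail.

**Reads.** A read is instantaneous and may occur at any time. The client probes nodes one after another, guided by private coins and by the states seen so far. It then either returns an update recovered from the probed nodes, in which case the read is *served*, or it *refuses*. A served read therefore probes at least one node and returns an update of age at least $c$. Probes do not change node states. Clients have no clocks and no memory of earlier reads.

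**Consistency.** A protocol is

- *weak* if a served read may return any update generated so far;
- *regular* if a served read returns the last committed update or a newer one;
- *atomic* if it is regular and no read returns an older update than an earlier read by any client.

These guarantees must hold for all coin tosses and for *all* nonnegative message and acknowledgement delays. The distribution $F$ is used only to measure performance. Strict quorums are regular in this sense.

**Metrics.** Given the history up to time $t$, consider a read at time $t$. Let $\sigma(t)$ be the probability that it is served, and let $\delta_i(t)$ be the probability that it probes node $i$. Its age is $t-S_j$ if it returns update $j$, and zero if it refuses. Let $\Delta(t)$ be its expected age. The *load* is
$$\rho(t)=n\max_i\delta_i(t).$$
A uniformly random read quorum of size $r$ has load $r$. Sending all reads to a leader has load $n$, even if the leader is rotated over time. The expected number of probes is at most $\rho(t)$.

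Write $\langle g\rangle=\limsup_{\tau\to\infty}\tau^{-1}\mathrm E\int_0^\tau g(t)\,dt$. The average age is $\Delta=\langle\Delta(\cdot)\rangle$. A protocol is *$(r,a)$-feasible* if
$$\langle\rho\rangle\le r,\qquad \langle 1-\sigma\rangle\le a.$$
We denote the infimum of $\Delta$ over the $(r,a)$-feasible protocols of each class by $\Delta^*_{\rm weak}$, $\Delta^*_{\rm reg}$ and $\Delta^*_{\rm atom}$. Throughout, $n\ge3$,
$$L=\ln n,\qquad \eta=\min\{1,\;a+r/\sqrt n\},$$
and implied constants depend only on $\lambda$ and $c$ unless stated otherwise.

In related work, Naor and Wool [9] showed that a fixed family of pairwise intersecting quorums has load at least $\sqrt n$ in our normalization. We use their counting step in Lemma 3. Their bound does not apply to the time average here, since an atomic protocol can serve most reads from a single node.

Other costs of linearizable reads are established in [4], [10], [11], and a qualitative tradeoff between isolation, delay and freshness of transactional reads is proved in [12]. The reordering argument of Lemma 2 is standard in this literature; see [11]. Read blocking times of protocols that use clocks are studied in [13], [14]. These works do not determine the age achievable at a given load.

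Our protocols borrow the row structure of grid quorums [15]. They also borrow the idea of diverting or stalling reads at invalidated replicas, as in CRAQ [16] and Hermes [17]. Boolean functions that can be evaluated while rarely probing any given bit were studied in [18], where the probing probability is averaged over a random input. Lemma 6 instead conditions on the input and integrates the largest probing probability over time.

### B. Order Statistics and Cycles

For $1\le g\le n$, a *$g$-partition* splits the nodes into $\lceil n/g\rceil$ groups whose sizes differ by at most one. Every group has at least $g/4$ nodes, and probing a uniformly random group has load at most $g$.

**Lemma 1.**

1. *Suppose the source sends a message to all nodes and waits for one acknowledgement from each of at most $n^2$ sets, each of size at least $g/4$. The waiting time $Y$ satisfies $\mathrm E[Y^2]^{1/2}=O(1+L/g)$.*
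2. *Suppose time is divided into cycles of i.i.d. lengths $Z_j$, and a read served in cycle $j\ge2$ returns an update generated no earlier than the start of cycle $j-1$. Then $\Delta\le 2\mathrm E[Z^2]/\mathrm E[Z]$.*

*Proof.* For part 1, a union bound gives $\Pr\{Y>c+y\}\le n^2e^{-\lambda gy/4}$. For part 2, the area under the age in cycle $j$ is at most $(Z_{j-1}+Z_j)Z_j\le\frac12Z_{j-1}^2+\frac32Z_j^2$. Sum over $j$ and apply the renewal-reward theorem. ∎

## III. Age Analysis

We first derive lower bounds from two obstacles. Atomic reads must overlap around the moment at which the returned update changes, and small probe sets take a long time to invalidate. We then construct a protocol that meets both bounds.

### A. The Cost of Changing the Returned Update

In an atomic protocol, all reads served in the same state return the same update, since otherwise the read with the newer result could be run first. Denote the index of this update by $v(t)$. It is defined when $\sigma(t)>0$, and it is nondecreasing.

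**Lemma 2.** *Consider an execution of an atomic protocol in which all message delays are at least $c$. Let $s<t<s+c$ and $v(s)\ne v(t)$. If a read at $s$ can be served with probe set $Q$, and a read at $t$ with probe set $Q'$, then $Q\cap Q'\neq\emptyset$.*

*Proof.* Suppose the sets are disjoint. Every message delivered in $(s,t]$ is already in transit at time $s$. Consider another execution that is identical up to time $s$. In it, the messages that originally reached $Q'$ during $(s,t]$ are delivered at once, and all other deliveries and all acknowledgements are delayed.

The nodes of $Q'$ now have their time-$t$ states, and the nodes of $Q$ have their time-$s$ states. Hence one read can return $v(t)$, and a subsequent read can return $v(s)<v(t)$. This violates atomicity. ∎

**Lemma 3.** *Every $(r,a)$-feasible atomic protocol satisfies*
$$\Delta\ \ge\ (1-a)c+\frac{c(1-\eta)^2}{2\eta}.\tag{1}$$
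*This holds for every delay distribution supported on $[c,\infty)$.*

*Proof.* Served reads have age at least $c$, so we may assume $\eta<1$. Let $h(t)=1-\sigma(t)+\rho(t)/\sqrt n$. Call $t$ *light* if $h(t)<1$, that is, if $\rho(t)<\sqrt n\,\sigma(t)$.

Suppose $s<t<s+c$ are light and $v(s)\ne v(t)$. Draw reads at $s$ and $t$ with independent coins. By Lemma 2,
$$\sigma(s)\sigma(t)\le\sum_i\delta_i(s)\delta_i(t)\le\frac{\rho(s)\rho(t)}{n},$$
which contradicts lightness. Thus the light times of successive updates are separated by gaps of length at least $c$ that contain no light time.

Put $H=\int_0^\tau h(t)\,dt$. The non-light times in $[0,\tau]$ have measure at most $H$. Hence at most $1+H/c$ distinct updates are returned at light times in $[0,\tau]$.

Let $W_j$ be the integral of $\sigma$ over the light times in $[0,\tau]$ with $v(t)=j$, and let $W=\sum_jW_j$. Since $\sigma\ge1-h$ always, and $1-h\le0$ at non-light times, we have $W\ge\tau-H$.

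Update $j$ is served only when $t\ge S_j+c$, and $\sigma\le1$. The integral of $\sigma(t)(t-S_j-c)$ over its light times is therefore at least $W_j^2/2$. By the Cauchy–Schwarz inequality,
$$\int_0^\tau\Delta(t)\,dt\ \ge\ c\int_0^\tau\sigma(t)\,dt+\frac{W^2}{2(1+H/c)}.$$
Take expectations, using the convexity of $x^2/y$ and $\mathrm E[H]\le(\eta+o(1))\tau$. Dividing by $\tau$ gives (1). ∎

This proof does not use sequential writes or the limit of one outstanding message. It also permits node-to-node gossip and background read repair, provided these messages take time at least $c$ as well. In Lemma 2, each node of $Q'$ then receives its messages in the original order, and newly generated messages are left in transit.

### B. The Cost of Invalidating Small Probe Sets

Let $\varepsilon_n=\exp(-n^{1/4}/16)$.

**Lemma 4.** *Fix a time $s$ and a history up to $s$ with $\sigma(s)\ge1/2$ and $\rho(s)\le n^{1/8}$. With conditional probability at least $1-\varepsilon_n$, some read served at time $s$ can be repeated, with the same result, at every time in*
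$$\left[s,\ s+\frac{L}{8\lambda\rho(s)}\right].$$

*Proof.* Write $\rho=\rho(s)$. By Markov's inequality, a read is served with at most $4\rho$ probes with probability at least $1/4$. Among the probe sets of such reads, take a maximal disjoint family, of size $N$. Its union has at most $4\rho N$ nodes and meets every such probe set. Thus $1/4\le4\rho N\cdot\rho/n$, and $N\ge n^{3/4}/16$.

Give each node an independent Poisson process of rate $\lambda$. A message sent at time $u$ can be realized as arriving at the first point of its node's process after $u+c$, unless it is canceled. The points after time $s$ are independent of the history.

Each of the $N$ sets sees no point in the next $L/(8\lambda\rho)$ time units with probability at least $e^{-L/2}=n^{-1/2}$, independently of the others. Except with probability $\exp(-Nn^{-1/2})\le\varepsilon_n$, one of the sets keeps all its states. ∎

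**Lemma 5.** *Let $a\le1/8$ and $r\le L$, and let $n$ exceed a sufficiently large absolute constant. Put $\beta=2a+rn^{-1/8}+\varepsilon_n$. Every $(r,a)$-feasible regular protocol satisfies*
$$\Delta\ge\frac{L}{4096\lambda r},\tag{2}$$
*and every $(r,a)$-feasible atomic protocol also satisfies*
$$\Delta\ge\frac{L}{128\lambda r}\ln\frac1{8\beta}.\tag{3}$$

*Proof.* Assume $\Delta<\infty$. Let $t$ be uniform on $[0,\tau]$ and independent of the execution, and let $\tau\to\infty$.

For (2), put $D=16\Delta$, and take $n$ so large that $16r\le n^{1/8}$ and $\varepsilon_n\le1/8$. Up to $o(1)$ terms, we have the following bounds.

- $\sigma(t)<1/2$ has probability at most $2a\le1/4$.
- $\rho(t)>16r$ has probability at most $1/16$.
- If no write starts in $(t,t+D]$, a read at $t+D$ is refused or has age at least $D$. This event has probability at most $a+\Delta/D\le3/16$. The same holds for $(t+D,t+2D]$.
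- The probability that Lemma 4 applies at $t$ but its conclusion fails is at most $1/8$.

The bounds sum to $13/16$, so with positive probability none of these events occurs. In that case a write that started after $t$ has committed by $t+2D$, because a further write has started. By regularity, no read served at $t$ can be repeated at $t+2D$. Hence $2D>L/(8\lambda\cdot16r)$, which is (2).

For (3), assume $8\beta<1$ and put $D=4\Delta$. Divide time into *epochs*, the maximal intervals on which the running maximum of $v$, started at $0$, is constant. Let $R(t)$ be the time remaining in the epoch containing $t$.

The age of a served read is at least the time elapsed in its epoch. The elapsed time therefore exceeds $D$ with probability at most $a+1/4+o(1)$. Let $Y_1,Y_2,\dots$ be the lengths of the epochs completed by time $\tau$. The unfinished epoch contributes at most $D$ to the measure of times with elapsed time at most $D$. So for large $\tau$,
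$$\mathrm E\sum_i\min\{Y_i,D\}\ge\tau/2.$$
For $0<y\le D$ we have $\min\{Y_i,y\}\ge(y/D)\min\{Y_i,D\}$, and consequently
$$\Pr\{R(t)\le y\}\ge\frac{y}{2D}.$$

Call $t$ *good* if $\rho(t)\ge L/(8\lambda R(t))$. An epoch cannot end while one of its reads can still be repeated. By Lemma 4 and Markov's inequality, $t$ fails to be good with probability at most $\beta+o(1)\le2\beta$. Thus $\Pr\{t\text{ good},\,R(t)\le y\}\ge y/(4D)$ for $8\beta D\le y\le D$. It follows that
$$r+o(1)\ge\mathrm E[\rho(t)]\ge\frac L{8\lambda}\int_0^\infty\frac{\Pr\{t\text{ good},\,R(t)\le y\}}{y^2}\,dy\ge\frac{L}{32\lambda D}\ln\frac1{8\beta}.$$
This proves (3). ∎

### C. A Multiscale Handover

To match (1) without refusals, all clients must switch to a new update at one instant, at an integrated load of only $O(\sqrt n)$. The source will send a *mark* to each node, and the switch occurs when a monotone function of the marks becomes $1$.

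Just before and after the switch, every read must probe the node whose mark causes it, so the load reaches $n$. The next lemma makes this peak narrow. At distance $|t|$ from the planned switching time, for $|t|\le2$, the load is $O(\sqrt n\,|t|^{-2/3})$ with high probability.

**Lemma 6.** *There exist*

- *a monotone function $f:\{0,1\}^n\to\{0,1\}$ with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$,*
- *a randomized probing algorithm that always outputs $f(z)$, whose load $\rho_f(z)$ on input $z$ satisfies $\rho_f(\mathbf 0)=O(\sqrt n)$, and*
- *sending times $u_i\in[-c-1,\,1-c]$,*

*with the following property. Let $z_i(t)=\mathbb 1\{u_i+X_i\le t\}$, where the $X_i$ are i.i.d. with CDF $F$. There is an event $G$, determined by time $2$, with $\Pr\{G^c\}=O(n^{-2})$. On $G$ we have $f(z(2))=1$,*
$$\int_{-c-1}^{2}\rho_f(z(t))\,dt=O(\sqrt n),$$
*and $\rho_f(z)=O(\sqrt n)$ for every $z\ge z(2)$.*

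*Proof.* Let $A=\lceil2/(1-e^{-\lambda})\rceil$. If $n<6A$, take the OR function and probe every node. Otherwise let $M=64^q$ be the largest power of $64$ with $6AM^2\le n$, so that $M=\Theta(\sqrt n)$. Put $K=2q$ and
$$s_k=8^{-k},\qquad m_k=M4^{-k},\qquad 0\le k\le K.$$
Then $s_K=1/M$ and $m_K=M^{1/3}$.

*Layout.* For $0\le h,k\le K$, the block $B_{hk}$ has $m_h$ rows, each of $Am_k/\max\{s_h,s_k\}$ nodes. The *gate* $C_k$ is a further block with the shape of $B_{kk}$. All blocks are disjoint. They fit because their total size is at most
$$AM^2\Big(\sum_{h,k\ge0}2^{-\min\{h,k\}}4^{-|h-k|}+\sum_{k\ge0}2^{-k}\Big)=\tfrac{16}3AM^2\le n.$$
Marks are sent to $B_{hk}$ at time $-c-s_h$, to $C_k$ at time $-c+s_k$, and to unused nodes at time $-c$.

*Function.* Set $f(z)=1$ if and only if, for some $k$, every row of each of $B_{0k},\dots,B_{Kk}$ contains a mark.

*Algorithm.* Run the tests $\mathrm{Old}_0,\mathrm{New}_0,\mathrm{Old}_1,\dots,\mathrm{Old}_K,\mathrm{New}_K$ in this order, and stop at the first output. If none gives an output, probe all nodes and compute $f$.

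- $\mathrm{Old}_h$ probes one uniformly random row in each of $B_{h0},\dots,B_{hK}$. It outputs $0$ if it sees no mark.
- $\mathrm{New}_k$ probes a uniformly random row of $C_k$, and ends without output if that row has no mark. Otherwise it scans each row of $B_{0k},\dots,B_{Kk}$ in uniformly random order, up to the first mark. It outputs $1$ if every one of these rows has a mark.

An output of $\mathrm{Old}_h$ exhibits an unmarked row of $B_{hk}$ for every $k$, so $f(z)=0$. An output of $\mathrm{New}_k$ verifies the definition of $f(z)=1$. The algorithm is therefore correct on every input. On $\mathbf 0$ it stops at $\mathrm{Old}_0$, with load $n/M$.

*The event $G$.* Let $G$ be the event that, for all $h$ and $k$, each row of $B_{hk}$ has at least $m_k$ marks at time $s_k$, and each row of $C_k$ has at least $m_k$ marks at time $2s_k$. A node of $B_{hk}$ is marked by time $s_k$ with probability
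$$1-e^{-\lambda(s_h+s_k)}\ge(1-e^{-\lambda})\max\{s_h,s_k\}.$$
A node of $C_k$ is marked by time $2s_k$ with probability at least $(1-e^{-\lambda})s_k$. Each row count is thus binomial with mean at least $2m_k$. The Chernoff bound gives $\Pr\{G^c\}\le n\exp(-M^{1/3}/4)=O(n^{-2})$.

*Load on $G$.* The test $\mathrm{Old}_h$ probes any given node with probability at most $1/m_h$. The test $\mathrm{New}_k$ probes a given gate node with probability at most $1/m_k$. It passes the gate only at times $t\ge s_k$, when every row it scans has at least $m_k$ marks. A random scan of such a row reaches any given node with probability at most $1/m_k$.

Each node belongs to at most two tests. So if the algorithm is certain to stop by $\mathrm{New}_k$, its load is at most $2n/m_k$. This is the case whenever $|t|\ge2s_k$, because $\mathrm{Old}_k$ always gives an output for $t\le-2s_k$, and $\mathrm{New}_k$ always gives an output for $t\ge2s_k$. Hence
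$$\frac1n\int_{-c-1}^2\rho_f(z(t))\,dt\le\frac{2c}M+\sum_{k=1}^K4s_{k-1}\frac2{m_k}+4s_K\le\frac{2c+68}M.$$
Finally, on every $z\ge z(2)$ the test $\mathrm{New}_0$ outputs $1$, and the load is at most $2n/M$. ∎

### D. The Minimum Age

**Theorem 1.** *In the model of Section II, for all $n\ge3$, $2\le r\le n$ and $0\le a\le1/8$,*
$$\Delta^*_{\rm weak}=\Theta(1),\qquad \Delta^*_{\rm reg}=\Theta\Big(1+\frac{\ln n}r\Big),$$
$$\Delta^*_{\rm atom}=\Theta\Big(\frac1\eta+\frac{\ln n}r\,\ln\frac2\eta\Big),\qquad\eta=\min\Big\{1,\ a+\frac r{\sqrt n}\Big\}.$$
*The implied constants depend only on $\lambda$ and $c$.*

*Proof.* Let $\Phi=1/\eta+(L/r)\ln(2/\eta)$.

**Lower bounds.** Every feasible protocol has $\Delta\ge(1-a)c\ge7c/8$. This settles the weak case, and all cases with bounded $n$. The regular bound follows from (2) if $r\le L$, and from $\Delta\ge7c/8$ otherwise.

For atomic protocols, (1) gives $\Delta\ge c/(8\eta)$. It remains to treat the case in which the second term of $\Phi$ exceeds the first. Then
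$$r/L<\eta\ln(2/\eta)\le\min\{1,\sqrt{2\eta}\},$$
so $r<L$ and $\eta>2/L^2$. For large $n$ this implies $\beta\le3\eta$. If $\eta\le1/1152$, then $\ln(1/(8\beta))\ge\frac12\ln(2/\eta)$, and (3) gives $\Delta=\Omega(\Phi)$. Otherwise $\ln(2/\eta)$ is bounded and (2) suffices.

**A weak protocol.** Every $c+1/\lambda$ time units, send a new update to all nodes. A read probes one random node. Each node receives each update independently with probability $1-1/e$, so $\Delta=O(1)$.

**A regular protocol.** Fix an $r$-partition. Send each update to all nodes, commit when every group has acknowledged it, and then idle for time $1+L/r$. A read returns the freshest update in a random group. This protocol is regular and has load at most $r$. Lemma 1 gives $\Delta=O(1+L/r)$.

**An atomic protocol.** Let $g_0=\min\{r/2,L\}$, and let $\ell\ge0$ be the largest integer with $2^\ell\le\min\{1/\eta,\,L/g_0\}$. For $0\le i\le\ell$, put $g_i=2^ig_0$ and fix a $g_i$-partition $\Pi_i$. These choices give
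$$g_\ell\le L,\qquad(\ell+1)L=O(r\Phi),\qquad \frac L{g_\ell}=O\Big(1+\frac{\eta L}r\Big)=O(\eta\Phi).\tag{4}$$

Messages carry tags $(j,i)$, ordered lexicographically. The tag of a node is the largest one it has received, initially $(1,0)$. Write $j$ starts at the beginning of cycle $j$, and every message in that cycle carries updates $j-1$ and $j$. The cycle has the following phases, each named after its tag. Outstanding messages are canceled at the end of each phase.

1. *Warnings $(j,1),\dots,(j,\ell+1)$.* In phase $(j,i)$, send the tag to all nodes and wait for an acknowledgement from every group of $\Pi_{i-1}$.
2. *Handover $(j,\ell+2)$.* Start a timer at $-c-1$ and send the tag to node $i$ at timer value $u_i$, as in Lemma 6. Commit write $j$ at the first timer value $t\ge2$ at which $f$ equals $1$ on the set of nodes that have acknowledged this tag.
3. *Release $(j+1,0)$.* Send the tag to all nodes and wait for an acknowledgement from every group of every partition.

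The source then idles for time $C_*\Phi$, where $C_*$ is a large constant.

Let $z^j\in\{0,1\}^n$ indicate the nodes whose tag is at least $(j,\ell+2)$. A read proceeds as follows.

- *Step $i=0,\dots,\ell$.* Probe an independent, uniformly random group of $\Pi_i$. Let $(j,k)$ be the largest tag seen so far. If $k\le i$, return update $j-1$.
- *Final step.* If $a\ge r/\sqrt n$, refuse. Otherwise evaluate $f(z^j)$ by the algorithm of Lemma 6 and return update $j-1+f(z^j)$.

*Atomicity.* Let $V=\max\{j\ge0:f(z^j)=1\}$. Under any delays, $V$ is nondecreasing. It is at least the index of the last committed write, and at most the index of the last started write. It suffices to show that every served read returns update $V$.

A tag $(j,k)$ exists only after write $j-1$ has committed, so a read that sees it has $V\ge j-1$. Suppose the read returns at step $i$. Its group of $\Pi_i$ has no tag of at least $(j,i+1)$, so phase $(j,i+1)$ has not ended. Handover $j$ has therefore not begun, and $V=j-1$.

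Suppose instead that the read reaches the final step. Its group of $\Pi_0$ has no tag of at least $(j+1,0)$, so cycle $j+1$ has not begun. Hence $V\le j$, and $V=j-1+f(z^j)$.

*Load of the group probes.* Step $0$ has load at most $r/2$ at all times. We bound the expected integral over one cycle of the load of steps $1,\dots,\ell$.

- In phase $(j,i)$ with $i\le\ell$, every group of $\Pi_0$ has a tag of at least $(j,0)$, and no tag exceeds $(j,i)$. All reads stop by step $i$, so the load is at most $2g_i$. By Lemma 1, the phase has mean length $O(L/g_{i-1})$. It contributes $O(L)$.
- Phases $(j,\ell+1)$ and $(j,\ell+2)$ have load at most $2g_\ell$. The first has mean length $O(L/g_\ell)$. The handover lasts $c+3$ on $G$. On $G^c$, its remaining length at timer value $2$ is at most the maximum of $n$ exponential variables of rate $\lambda$. Its length thus has second moment $O(1)$. Together these phases contribute $O(L)$.
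- In the release phase, a read gets past step $i$ only if its group of $\Pi_i$ has not yet received the release. A group waits for it for mean time at most $c+4/(\lambda g_i)$. The contribution is at most $\sum_{i<\ell}g_{i+1}\big(c+4/(\lambda g_i)\big)=O(L)$.
- During the idle time, all reads stop at step $0$.

By (4), the total is $O(r\Phi)$.

*The final step.* This step is reached only between the start of phase $(j,\ell+1)$ and the time at which every group of $\Pi_\ell$ has received the release. By Lemma 1 and (4), this period has mean length $O(L/g_\ell)=O(\eta\Phi)$.

If $a\ge r/\sqrt n$, then $\eta\le2a$. The expected integral of $1-\sigma$ over a cycle is then $O(a\Phi)$.

If $a<r/\sqrt n$, no read is refused and $\eta\le2r/\sqrt n$. We have $z^j=\mathbf 0$ before the handover, $z^j=z(t)$ during it, and $z^j\ge z(2)$ after it. By Lemma 6, the expected integrated load of the final step is
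$$O(\sqrt n)+O(\sqrt n\,\eta\Phi)+\Pr\{G^c\}\cdot O(nL)=O(r\Phi).$$

*Feasibility and age.* The cycle lengths $Z_j$ are i.i.d. and at least $C_*\Phi$. The above bounds for a cycle depend only on the delays in that cycle. By the renewal-reward theorem,
$$\langle\rho\rangle\le r/2+O(r/C_*),\qquad\langle1-\sigma\rangle\le O(a/C_*).$$
The protocol is thus $(r,a)$-feasible for a large enough $C_*$.

By Lemma 1 and Minkowski's inequality, the non-idle part of a cycle has root mean square length $O(1+\sum_iL/g_i)=O(1+L/r)=O(\Phi)$. Reads served in cycle $j$ return update $j-1$ or $j$. Part 2 of Lemma 1 now gives $\Delta=O(\Phi)$. ∎

**Corollary 1.** *If $a=0$ and $2\le r\le n$, then $\Delta^*_{\rm atom}=\Theta(1+\sqrt n/r)$. In this case the age can stay bounded as $n$ grows if and only if $r=\Omega(\log n)$ under regular consistency, and if and only if $r=\Omega(\sqrt n)$ under atomic consistency.*

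**Corollary 2.** *Replace $F$ by any distribution on $[c,\infty)$, $c>0$, with finite variance. For fixed $r\ge2$ and $a=0$,*
$$\Delta^*_{\rm atom}=\Omega(\sqrt n)\qquad\text{and}\qquad\Delta^*_{\rm atom}=O(\sqrt n\log^2n),$$
*with constants depending on $F$, $c$ and $r$.*

The two corollaries are proved in the appendix.

## IV. Evaluation

We compare the bounds with Dynamo-style quorums using exact formulas. Suppose $r$ divides $n$, and run the regular protocol of Theorem 1 without idling. We call this the *grouped quorum*. Its write time $Y$ is $c$ plus the maximum of $n/r$ independent exponential variables of rate $\lambda r$, so
$$\mathrm E[Y]=c+\frac1{\lambda r}\sum_{i=1}^{n/r}\frac1i,\qquad\mathrm{Var}[Y]=\frac1{(\lambda r)^2}\sum_{i=1}^{n/r}\frac1{i^2}.$$
Let $\tilde X_j$ be the time a given group takes to receive update $j$. The area under that group's age during write $j$ is $Y_j^2/2+Y_{j-1}\tilde X_j$. As in the sawtooth calculation of [7], this gives
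$$\Delta=c+\frac1{\lambda r}+\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}.\tag{5}$$

By [7, Theorem 1], the smallest strict Dynamo quorum, $w=n-r+1$, also obeys (5), with $Y$ the $w$-th smallest of $n$ delays. For fixed $r$, its age grows as $(\ln n)/(2\lambda)$. The grouped quorum has the same load and the same guarantee, and its age grows as $(\ln n)/(2\lambda r)$.

The table gives the average ages for $n=100$, $c=1$ and $\lambda=0.5$, a setting used in [7]. The partial quorum values are computed from [7, Theorem 1].

| $r$ | Best partial Dynamo quorum | Dynamo, $w=n-r+1$ | Grouped quorum |
|---|---|---|---|
| 1 | 5.08 | 8.97 | 8.97 |
| 5 | 2.45 | 5.06 | 2.67 |
| 20 | 1.79 | 3.26 | 1.72 |

At $r=5$, most of the gap between strict and partial quorums comes from the choice of quorums. At $r=20$, the grouped quorum is fresher than the best partial Dynamo quorum.

No choice of quorums removes the cost of atomicity. Take $n=10^4$, $r=5$ and the same delays. The grouped quorum has age $3.57$, while by (1) every atomic protocol that serves all reads has age above $10$. The constants in Lemma 6 are large, so the matching atomic protocol establishes the order of growth and is not tuned for systems of this size.

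## V. Conclusion

We have determined the order of the minimum average age in a replicated storage system with sequential writes, shifted exponential write delays and instantaneous reads. When the load $r\ge2$ is fixed and every read is served, weak, regular and atomic consistency give ages of order $1$, $\log n$ and $\sqrt n$. Under atomic consistency, refusing a fraction $a$ of the reads and accepting more load can substitute for each other through the quantity $a+r/\sqrt n$.

The lower bounds concern guarantees that hold with certainty under all delays. They do not cover probabilistic guarantees, or protocols whose correctness relies on clocks. The upper bounds assume reliable nodes. It remains open whether the same orders can be achieved with node failures, and whether the logarithmic gap in Corollary 2 is necessary for some delay distributions.

## Appendix

### Proof of Corollary 1

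For $a=0$ we have $1/\eta=\max\{1,\sqrt n/r\}$. The other term of $\Phi$ is $O(L^2/r)=O(\sqrt n/r)$. Both statements now follow from Theorem 1. ∎

### Proof of Corollary 2

The lower bound is Lemma 3. For the upper bound, it suffices to take $r=2$ and large $n$. We run the atomic protocol of Theorem 1 with a different handover and a longer idle time. Its proof of atomicity used only that $f$ is monotone, nonconstant and evaluated without error.

*The handover.* Choose $y_0\ge1$ with $F(y_0)\ge1-e^{-16}$, and put $\kappa=1/(4y_0)$. For $0<s\le1$, at most $2y_0/s$ intervals of length $s$ cover $(0,y_0]$. Hence some $y(s)\in[0,y_0]$ satisfies
$$F(y(s)+s)-F(y(s))\ge\kappa s.$$

Let $M=2^K$, $s_k=2^{-k}$ and $m_k=Ms_k$. The block $B_{hk}$ is now an $m_h\times m_k$ array of *cells*, and there are no gates. For this block, write $s=\max\{s_h,s_k\}$. Each cell has $\lceil6L/(\kappa s)^2\rceil$ nodes. A cell counts as marked when more than a fraction $F(y(s))+\kappa s/2$ of its nodes are marked. The total number of nodes is
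$$O\Big(M^2L\sum_{h,k\le K}2^{-|h-k|}\Big)=O\big(M^2L(K+1)\big),$$
so we can take $M=\Theta(\sqrt n/L)$.

Start the timer at $-y_0-1$, and send the marks for $B_{hk}$ at time $-s_h-y(s)$. A node of this block is marked at time $-s_h$ with probability $F(y(s))$. It is marked at time $s_k$ with probability at least $F(y(s))+\kappa s$. Let $G$ be the event that every cell of every $B_{hk}$ is unmarked at time $-s_h$ and marked at time $s_k$. Hoeffding's inequality and a union bound give $\Pr\{G^c\}\le2n\cdot n^{-3}$.

Define $f$ and $\mathrm{Old}_h$ as in Lemma 6, with cells in place of nodes. Let $\mathrm{New}_k$ probe one random column of each of $B_{0k},\dots,B_{Kk}$, and output $1$ if all these cells are marked. Both tests are always correct. On $G$, the algorithm stops by $\mathrm{New}_k$ whenever $|t|\ge s_k$, with load at most $2n/m_k$. The load integrated up to timer value $2$ is therefore
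$$O\big(n(K+1)/M\big)=O(\sqrt n\,L^2).$$
Before the handover, and after it on $G$, the load of the algorithm is at most $2n/M=O(\sqrt n\,L)$.

*The cycle.* The largest of $n$ delays has second moment at most $n\mathrm E[X^2]$. So each of the $O(\log L)$ phases has root mean square length $O(\sqrt n)$. Steps $1,\dots,\ell$ have load at most $2L$, and they contribute $O(\sqrt n\,L\log L)$ per cycle.

For large $n$ we have $g_\ell>L/2$, so each group of $\Pi_\ell$ has at least $L/8$ nodes. For $y\ge y_0$ and $L\ge16$, the time needed to reach all these groups exceeds $y$ with probability at most
$$n\big(1-F(y)\big)^{L/8}\le1-F(y).$$
This time has mean $O(1)$. Outside the handover, the final step is therefore reachable for mean time $O(1)$ per cycle. By the Cauchy–Schwarz inequality, the event $G^c$ adds at most $n\Pr\{G^c\}^{1/2}\,O(\sqrt n)=O(\sqrt n)$ to its expected integrated load.

The load beyond step $0$ thus has expected integral $O(\sqrt n\,L^2)$ per cycle. An idle time of $C_*\sqrt n\,L^2$, with $C_*$ large, makes the protocol $(2,0)$-feasible. Part 2 of Lemma 1 then gives $\Delta=O(\sqrt n\,L^2)$. ∎
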